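# THE SHARP SIZE–DEPTH–ACCURACY LAW FOR GRAPH NEURAL NETWORKS UNDER STOCHASTIC BLOCK MODELS WITH NON-INFORMATIVE NODE FEATURES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how large a graph neural network must be to classify the nodes of a symmetric stochastic block model (SBM) whose features are independent of the labels. Let the graph have $n$ nodes and average degree $1\ll\Delta=n^{o(1)}$. Let the network have a fixed number $L$ of layers and weights that occupy $M$ nats. If $M\ll n/\Delta^L$, no architecture and no training method beats random guessing. For $M\gg n/\Delta^L$, the optimal misclassification rate is $\exp(-(C_L+o(1))M\Delta^L/n)$, where $C_L$ has a single-letter formula. This law holds until $M$ reaches $Ln\log\Delta/(C_L\Delta^L)$, where the number of errors drops from $n^{1-o(1)}$ to zero. The lower bounds allow arbitrary nonlinearities, attention, node identifiers, and training with every label revealed. For two communities and all depths beyond an explicit constant, $C_L\Delta^L$ is the $L$th power of the Kesten–Stigum ratio. In that case a linear graph convolutional network with non-backtracking propagation attains the optimal exponent after one gradient step, pruning, and rounding to signs.

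## 1 INTRODUCTION

Graph convolutional networks (GCNs) can be statistically optimal on block models. Anonymous (2027) proved this even for pure-noise features: a single linear layer, trained by one gradient step, reaches the exact recovery threshold of the SBM. The guarantee requires feature dimension $d=\omega(n)$, so the trained network is larger than the list of labels it outputs. Experiments in that paper suggest that its estimator needs this dimension, and its non-sharp multi-layer bound suggests that depth can substitute for dimension.

The limits matched there are limits of the *data*, and they do not say whether a much smaller network could do equally well. We ask for the limit of the *network*: **how many bits of weights does a depth-$L$ network need to reach a given accuracy, whatever its architecture?**

Non-informative features make this a basic question. A fixed local rule cannot tell the communities apart, so everything that distinguishes them must pass through the weights. The difficulty is that the weights are chosen after seeing the graph on which they are evaluated. They may encode labels, exploit accidents of the edge set, or repair the hardest nodes, and one bit may serve many overlapping neighborhoods.

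We answer the question, including the leading constant.

- **A lower bound for every architecture.** Theorem 4.1 bounds the error of all weight settings of any depth-$L$ network simultaneously.
- **A matching construction and a sharp threshold.** Theorem 4.2 attains the bound for every number of communities and every fixed depth. Corollary 4.3 gives the asymptotically exact size needed for exact recovery.
- **Optimality of a simple GCN.** For two communities, Theorem 4.4 evaluates the constant. Theorem 4.5 attains it in polynomial time, using a vanishing fraction of the labels.

### 1.1 Detailed Comparison with Prior Work

**Relation to Analyses of GNNs on Block Models.** Anonymous (2027) and Wang & Wang (2024) compare particular estimators with recovery thresholds that place no restriction on size. Baranwal (2026) shows that the Kesten–Stigum ratio governs the value of depth for a fixed classifier with informative features. Kanade et al. (2016) and Mossel & Xu (2016) study local algorithms given random side information about the labels. In our problem the side information is designed by the trainer and may depend on the whole graph.

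**Relation to Resource Lower Bounds.** Loukas (2020) derives worst-case depth–width bounds by limiting message sizes. We leave messages unrestricted and limit the weights. Spectral clustering oracles trade space against query time, with a product close to $n$ (Gluch et al., 2021; Kapralov et al., 2026). Shen et al. (2026) show that such a tradeoff is optimal up to logarithmic factors for a restricted class of methods. These results concern a different access model. To our knowledge, no earlier work gives a sharp size threshold, or the optimal error exponent at a given size, over all message-passing networks.

**Relation to Information Theory.** Our constant is the Chernoff–Hellinger divergence of Abbe & Sandon (2015) per nat of information, in the spirit of Ahlswede & Csiszár (1986) and Verdú (1990). The lower bound uses Chernoff tilting, the pinning lemma (Montanari, 2008; Raghavendra & Tan, 2012), and the entropy method behind Shearer's inequality and read-$k$ tail bounds (Chung et al., 1986; Gavinsky et al., 2015). The pruned GCN combines the estimator of Anonymous (2027) with non-backtracking walks (Krzakala et al., 2013) and the idea of sparse regression codes (Venkataramanan et al., 2014).

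### 1.2 Notations

Logarithms are natural. KL denotes relative entropy and TV denotes total variation distance. Limits are taken as $n\to\infty$, and "w.h.p." means with probability $1-o(1)$. We write $a\ll b$ for $a=o(b)$.

## 2 Semi-Supervised Node Classification on the Symmetric SBM

**The Model.** Fix $K\ge2$. The labels $\sigma_i$ are i.i.d. uniform on $[K]$, and $\mathcal V_k=\{i:\sigma_i=k\}$. Given $\sigma$, the graph $G$ has independent edges, with probability $p$ inside communities and $q$ between them. Its adjacency matrix is $\mathbf A$. The ratio $p/q\in(0,\infty)\setminus\{1\}$ is fixed. Put
$$\Delta=\frac nK\big(p+(K-1)q\big),\qquad \gamma=\frac{p-q}{p+(K-1)q},\qquad T=\gamma \mathbf I+\frac{1-\gamma}{K}\mathbf 1\mathbf 1^\top .$$
The matrix $T$ is stochastic with positive entries, and $uv$ is an edge with probability $\frac{K\Delta}{n}T_{\sigma_u\sigma_v}$. Throughout, $\Delta\to\infty$ and $\Delta=n^{o(1)}$. This includes the logarithmic-degree regime.

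**Features and Revealed Labels.** The feature matrix $\mathbf X\in\mathbb R^{n\times d}$, $d\geq1$, has i.i.d. standard Gaussian entries, independent of everything else. Our lower bound uses only its independence from $(\sigma,G)$. The labeled set $\mathcal L$ contains $\lfloor\eta|\mathcal V_k|\rfloor$ uniformly chosen nodes of each class.

## 3 Graph Neural Networks as Estimators

**Depth and Size.** The *depth-$\ell$ view* of node $i$ is the rooted tree of non-backtracking walks of length at most $\ell$ from $i$. Each walk carries the *name* in $[n]$ of its endpoint. Equivalently, the view records the status of every pair with an endpoint within distance $\ell-1$ of $i$.

**Definition 3.1.** A *network of depth $L$ and size $M$* is a family $\{f_w\}_{w\in\mathcal W}$ with $|\mathcal W|\le e^M$, fixed before the data are drawn. Each $f_w$ is a measurable map from $\mathbf X$ and the depth-$L$ view of a node to a class in $[K]$.

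Let $\mathrm{err}(f_w)$ be the fraction of nodes that $f_w$ misclassifies, and set
$$\mathrm{err}^*=\min_{w\in\mathcal W}\mathrm{err}(f_w).$$
A lower bound on $\mathrm{err}^*$ applies to every training algorithm, including one that knows $\sigma$. The depth $L\ge1$ is fixed throughout.

**Remark 3.2.** Every $L$-layer message-passing network with $P$ parameters of $b$ bits each is covered, with $M=Pb\log2$. Hidden states may have any dimension and precision. Global quantities, such as the average degree or normalization statistics, can be stored in $w$. Using the degrees of nodes at distance $L$ counts as one more layer. Revealed labels influence the predictions through $w$.

**The Constant.** Let $R(u\mid j)$ be a channel from $[K]$ to a finite alphabet, and let $I(R)$ be its mutual information under a uniform input. Put $\nu_k(u)=\sum_j(T^L)_{kj}R(u\mid j)$. This is the law of the symbol found $L$ steps away from a node of class $k$. Define
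$$\mathrm{CH}_L(R)=\min_{k\ne l}\max_{\tau\in[0,1]}\Big(1-\sum_u\nu_k(u)^\tau\nu_l(u)^{1-\tau}\Big),\qquad C_L=\sup_{R:\,I(R)>0}\frac{\mathrm{CH}_L(R)}{I(R)} .\tag{1}$$
We have $C_L>0$ because $\gamma\neq0$. Positivity of $T$ and Pinsker's inequality give $C_L<\infty$.

## 4 Main Results

Define the normalized size and the critical size by
$$s=\frac{M\Delta^L}{n},\qquad M^*=\frac{Ln\log\Delta}{C_L\Delta^L}.$$

### 4.1 Optimal Misclassification Rate at a Given Size

**Theorem 4.1 (Lower bound for every network).** *Fix $\varepsilon>0$ and any sequence of networks of depth $L$ and size $M$.*

1. *If $s\to0$, then w.h.p. $\mathrm{err}^*\ge1-1/K-\varepsilon$.*
2. *If $s\to\infty$ and $\limsup M/M^*<1$, then w.h.p. $\mathrm{err}^*\ge\exp(-(C_L+\varepsilon)s)$.*

*Proof.* See Appendices A.2 and A.3. □

**Theorem 4.2 (Matching networks).** *Fix $\varepsilon>0$. In each case below, there are networks of depth $L$ and size $M$ with the stated property.*

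1. *If $s\to\infty$ and $M=O(M^*)$, then w.h.p. $\mathrm{err}^*\le\exp(-(C_L-\varepsilon)s)$.*
2. *If $\liminf M/M^*>1$, then w.h.p. $\mathrm{err}^*=0$.*

*Proof.* See Appendix A.4. □

Two comments explain the result.

(1). The construction for part 1 of Theorem 4.2 chooses its weights from the labels and features alone. They act as a lossy code for $\sigma$, which message passing then denoises. By Theorem 4.1, fitting the weights to the edges cannot improve the exponent below $M^*$.

(2). Near $M^*$, errors occur at a rate of about $\Delta^{-L}$, which is too small to detect by concentration of local averages. The lower bound therefore marks a sparse random set of nodes with ambiguous views. The set has many more than $M$ members, so the weights cannot repair them all. It is also sparse enough that its members interact only weakly.

### 4.2 Sharp Size Threshold for Exact Recovery

**Corollary 4.3.** *Let $p=a\log n/n$ and $q=b\log n/n$ with $(\sqrt a-\sqrt b)^2>K$, and let $\eta n\to\infty$. Fix $\varepsilon\in(0,1)$. Some depth-$L$ network of size $(1+\varepsilon)M^*$, trained on $(G,\mathbf X,\sigma_{\mathcal L})$, achieves exact recovery. Every depth-$L$ network of size $(1-\varepsilon)M^*$ makes $n^{1-o(1)}$ errors w.h.p., however it is trained.*

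*Proof.* Under this condition on $a,b$, the partition can be recovered exactly from $G$ w.h.p. (Abbe & Sandon, 2015), and the revealed labels name its parts. Train the network of Theorem 4.2 by choosing the weights that agree best with these labels. The second claim follows from Theorem 4.1. □

The same size is needed to reach the rate $e^{-\Theta(\Delta)}$ that is optimal without size constraints (Zhang & Zhou, 2016; Anonymous, 2027). It is also enough. When $\mathrm{err}^*=0$, fitting the weights to any estimator at most doubles that estimator's error, by the triangle inequality.

### 4.3 Two Communities: A Pruned Linear GCN Is Optimal

Let $K=2$, and let $\kappa=\gamma^2\Delta$ be the Kesten–Stigum ratio.

**Theorem 4.4 (The constant).** *If $\gamma^{2L}\le2/5$, then $C_L=\gamma^{2L}$. Hence $M^*=(1+o(1))\,n\log(\kappa^L)/\kappa^L$, and in the range of Theorem 4.1(2) the optimal misclassification rate is*
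$$\exp\Big(-(1+o(1))\frac{M\kappa^L}{n}\Big).$$

*Proof.* See Appendix A.5. □

Write the labels as $\pm1$, and put $y_i=\sigma_i\mathbb 1\{i\in\mathcal L\}$. Let $\mathbf N_{iv}$ count the non-backtracking walks of length $L$ from $i$ to $v$, so that $\mathbf N=\mathbf A$ when $L=1$. The *pruned GCN* predicts $\operatorname{sign}(\mathbf N\mathbf Xw)$. One gradient step from zero on the squared loss points in the direction $\mathbf X^\top\mathbf Ny$. We obtain $w$ by keeping the signs of the $j$ entries of largest magnitude and setting the other entries to zero. This network has size $M=\log\big(2^j\binom dj\big)$.

**Theorem 4.5 (Performance of the pruned GCN).** *Suppose that $j\to\infty$, $d/j\to\infty$, $1\ll s=O(\log\Delta)$ and $\eta\gg\Delta^{-L}\log\Delta$. Then w.h.p. the pruned GCN has misclassification rate at most $\exp(-(1-o(1))M\kappa^L/n)$.*

*Proof.* See Appendix A.6. □

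**Practical interpretation.** At logarithmic degree, exact recovery with one layer takes $\Theta(n\log\log n/\log n)$ bits. Nearly linear size is therefore unavoidable, but superlinear size is unnecessary. In the setting of Theorem 4.4, each added layer divides the size needed for a given error exponent by $\kappa$. Below $M^*$, no nonlinearity, attention mechanism or optimizer improves on the exponent of the pruned linear GCN.

## 5 Conclusion

We have identified the optimal error exponent of a graph neural network as a function of its depth and size, and the exact size at which perfect classification becomes possible. The results require fixed depth and diverging, subpolynomial degree. Bounded degree, growing depth, and the limiting error when $s=\Theta(1)$ remain open. The networks of Theorem 4.2 are random codes, and we do not claim that they can be trained efficiently.

# APPENDIX

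Appendix A proves the theorems. It relies on three entropy lemmas, which are proved independently in Appendix B.

## A Proofs of the Main Results

### A.1 Conventions and the Tree Model

Implicit constants may depend on $K,L,\gamma$ and on constants fixed in the relevant statement. Set
$$D=\lceil8K\Delta\rceil,\qquad M_r=n\Delta^{-L}(\log\Delta)^r,\qquad \phi(x)=x\log x-x+1 .$$
We use the inequalities $0\le\phi(x)\le(x-1)^2$ and $x\log^2x\le(x-1)^2$. Call $\sigma$ *balanced* if every class has size within $n^{2/3}$ of $n/K$. This holds w.h.p.

In the *$\sigma$-tree*, a vertex named $x$ has a $\mathrm{Poisson}(\frac{K\Delta}nT_{\sigma_x\sigma_v})$ number of children named $v$, independently over $v\in[n]$. Its depth is $L$ unless stated otherwise. We use two standard facts.

**(T1)** Given $\sigma$, consider the bounded-depth views of one fixed node, or of $n^{o(1)}$ independent uniform nodes. They can be coupled with independent $\sigma$-trees so that they agree, and have distinct names, with probability $1-n^{-1+o(1)}$. Indeed, breadth-first exploration fails only through a repeated name or a Bernoulli–Poisson mismatch, and the total size has second moment $n^{o(1)}$.

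**(T2)** Let $\sigma$ be balanced and let the root have class $k$. With probability $1-\Delta^{-\omega(1)}$, each generation $\ell\le L$ has $(1+o(1))\Delta^\ell(T^\ell)_{kj}$ vertices of each class $j$. This follows by applying Poisson tail bounds to successive generations.

For $g:[n]\to(0,\infty)$, the *$g$-tilted tree* multiplies by $g_v$ the mean number of children named $v$, in generation $L$ only. Write $\mathbb Q_o^{\sigma,g}$ for its law when the root is named $o$. For balanced $\sigma$ and $o\in\mathcal V_k$, its relative entropy with respect to the $\sigma$-tree is $(1+o(1))J(\sigma,g,k)$, where
$$J(\sigma,g,k)=\frac{\Delta^L}{n}\sum_vK(T^L)_{k\sigma_v}\phi(g_v).$$

A *rule* is a map from views to $[K]$, extended arbitrarily to all named trees. The next proposition says that a rule which often fails on tilted trees must fail on many actual nodes, with overwhelming probability.

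**Proposition A.1.** *Fix $\varepsilon>0$ and $B>1$, and let $1\ll s\le B\log\Delta$. Let $\sigma$ be balanced, let $k\in[K]$, and let $f$ be a rule. Let $g:[n]\to[1/B,B]$ and $J=J(\sigma,g,k)$ satisfy*
$$\sum_v(g_v-1)^2\le BM,\qquad J+\varepsilon s\le(L-\varepsilon)\log\Delta .$$
*Suppose that $\mathbb Q^{\sigma,g}_o(f\ne k)\ge1/4$ for at least a fifth of the nodes $o\in\mathcal V_k$. Then, for large $n$,*
$$\mathbb P\big(\mathrm{err}(f)<e^{-J-2\varepsilon s}\mid\sigma\big)\le e^{-M_2/2}.$$

### A.2 Proof of Theorem 4.1

**Reduction to one rule.** Condition on $\mathbf X$, so that each $f_w$ is a rule. In part 1, enlarge $M$ if necessary so that $s\ge1/\Delta$. Then $M=n^{1-o(1)}$ and $M\ll M_2$ in both parts.

Take $\varepsilon$ small. Put $e_0=1-1/K-2\varepsilon$ in part 1 and $e_0=e^{-(C_L+3\varepsilon)s}$ in part 2. It suffices to show that, for large $n$, every rule $f$ satisfies
$$\mathbb P\big(\sigma\text{ balanced},\ \mathrm{err}(f)<e_0\big)\le e^{-M}.\tag{2}$$
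The theorem follows by applying (2) with $M+\log n$ in place of $M$ and taking a union bound over $\mathcal W$.

Suppose that (2) fails along a subsequence. Let $\Sigma$ be the set of balanced $\sigma$ for which
$$\mathbb P(\mathrm{err}(f)<e_0\mid\sigma)\ge e^{-M}/2 .\tag{3}$$
Then $\mathbb P(\Sigma)\ge e^{-M}/2$. Lemma B.1 provides a law $\mu$ on $\Sigma$ with marginals $\pi_v$. Put $h_v=K\pi_v\in\mathbb R^K$. That lemma, Pinsker's inequality and balance give
$$\sum_v\mathrm{KL}(\pi_v\|\mathrm{Unif})\le(1+o(1))M,\qquad\sum_v\|h_v-\mathbf 1\|^2=O(M),\qquad\frac1n\sum_vh_v=\mathbf 1+O(n^{-1/3}).\tag{4}$$

**Replacing $\sigma$ by its marginals.** Let $\sigma\sim\mu$. A $\sigma$-tree, possibly with a tilt bounded by $B\geq1$, can be generated from samples $(v,\sigma_v)$ with $v$ uniform. A vertex of class $j$ draws $\mathrm{Poisson}(BK\Delta)$ samples. It keeps each with probability $T_{j\sigma_v}/B$, multiplied by $g_v$ in the last generation. The root is the first sample, or the first sample of a prescribed class.

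This procedure uses at most $\Delta^{L+1}$ samples w.h.p. By Lemma B.1, its output is within $o(1)$ in TV of the *$h$-tree*. In that tree, a vertex of class $j$ has children of name $v$ and class $j'$ at Poisson rate $\frac\Delta nT_{jj'}h_v(j')$, with the same tilt.

By (4), replacing every $h_v$ by $\mathbf 1$ in the offspring law of one vertex costs $O(\Delta M/n)$ in relative entropy. Making this replacement in generations $0,\dots,\ell$ therefore changes the law in TV by at most
$$O\big(\sqrt{\Delta^\ell M/n}\big)+o(1).\tag{5}$$
After the replacement, these generations form a $\mathrm{Poisson}(\Delta)$ branching process with uniform names. The classes form a Markov chain on the tree with kernel $T$, and the shape and names carry no information about them.

**Part 1.** Apply Lemma B.2 with one sampled node and depth $L$. Since $M\ll M_2$, (3) forces $\mathbb E[\mathrm{err}(f)\mid\sigma]\le1-1/K-\varepsilon$ for every $\sigma\in\Sigma$.

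On the other hand, apply (T1) and (5) with $\ell=L$. When $\sigma\sim\mu$, the class of a uniform node is asymptotically uniform and independent of its view. The average error is thus $1-1/K+o(1)$, a contradiction.

**Part 2: choice of the tilt.** Put $\lambda_k(v)=(T^Lh_v)_k$. These numbers are bounded above and below by positive constants. Apply (1) to the channel $R(v\mid j)\propto h_v(j)$ with alphabet $[n]$. By (4), $I(R)\le(1+o(1))M/n$, and the normalization changes $\mathrm{CH}_L(R)$ by $O(n^{-1/3})=o(M/n)$. Hence some pair $k\ne l$ satisfies
$$\Gamma:=\max_{\tau\in[0,1]}\sum_v\big[\tau\lambda_k+(1-\tau)\lambda_l-\lambda_k^\tau\lambda_l^{1-\tau}\big](v)\le(C_L+o(1))M .$$
The sum is concave in $\tau$ and vanishes at both endpoints, so it has an interior maximizer $\tau$. Put
$$\lambda_*=\lambda_k^\tau\lambda_l^{1-\tau},\qquad g^k=\lambda_*/\lambda_k,\qquad g^l=\lambda_*/\lambda_l .$$
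Stationarity says that $\sum_v\lambda_*\log(\lambda_k/\lambda_l)=\sum_v(\lambda_k-\lambda_l)$. Substituting this gives
$$\sum_v\lambda_k(v)\phi(g_v^k)=\sum_v\lambda_l(v)\phi(g_v^l)=\Gamma .$$
Both tilts are bounded above and below, and both satisfy $\sum_v(g_v-1)^2=O(M)$ by (4).

Under $\mu$, the mean of $J(\sigma,g^k,k)$ is $\Delta^L\Gamma/n$. Its variance is $O(\Delta^{2L}n^{-1/5})$, by Lemma B.1 applied to two samples. So with $\mu$-probability $1-o(1)$,
$$J(\sigma,g^k,k)\le(C_L+o(1))s,\tag{6}$$
and the same holds for $l$.

**Part 2: the two tilted trees look alike.** Define a law $\mathbb Q_*$ on named trees as follows. Generations $0,\dots,L-1$ form a $\mathrm{Poisson}(\Delta)$ process with uniform names. Each vertex at depth $L-1$ has children named $v$ at rate $\frac\Delta n\lambda_*(v)$.

We claim that the mixture of $\mathbb Q^{\sigma,g^k}_o$, over $\sigma\sim\mu$ and uniform $o\in\mathcal V_k$, is within $o(1)$ of $\mathbb Q_*$ in TV. The same argument will apply to $l$.

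Pass to the $h$-tree and apply (5) with $\ell=L-1$. The shape and names up to depth $L-1$ now have the same law as under $\mathbb Q_*$. Condition on them. We may assume that no vertex of depth less than $L-1$ has more than $D$ children.

A vertex $x$ at depth $L-1$ with class $\zeta_x$ has children named $v$ at rate $\frac\Delta n\lambda_*(v)(1+y_v(\zeta_x))$, where
$$y_v(j)=\frac{(Th_v)_j}{\lambda_k(v)}-1=O(\|h_v-\mathbf 1\|).$$
Since $\zeta_x$ has law $(T^{L-1})_{k\cdot}$, we have $\mathbb E\,y_v(\zeta_x)=0$. Let $\zeta'$ be an independent copy of the classes. The second-moment formula for Poisson likelihood ratios gives
$$1+\chi^2=\mathbb E\exp\Big(\sum_x\frac\Delta n\sum_v\lambda_*(v)\,y_v(\zeta_x)\,y_v(\zeta'_x)\Big),$$
where $\chi^2$ is the conditional chi-square divergence from $\mathbb Q_*$.

For $L=1$ the exponent is zero. For $L\ge2$, group its terms by the child of the root from which $x$ descends. This gives at most $D$ independent centered variables, each bounded by $O(D^{L-2}\Delta M/n)=O(s/\Delta)$. Hoeffding's lemma yields $1+\chi^2\le e^{O(s^2/\Delta)}\to1$, which proves the claim.

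**Part 2: conclusion.** After exchanging $k$ and $l$ if necessary, $\mathbb Q_*(f\ne k)\ge1/2$. By the claim, some $\sigma\in\Sigma$ satisfies both (6) and
$$\frac1{|\mathcal V_k|}\sum_{o\in\mathcal V_k}\mathbb Q_o^{\sigma,g^k}(f\ne k)\ge0.45 .$$
At least a fifth of the summands are then at least $1/4$. Since $\limsup C_Ls/\log\Delta<L$, Proposition A.1 applies for small $\varepsilon$. It gives $\mathbb P(\mathrm{err}(f)<e_0\mid\sigma)\le e^{-M_2/2}$, contradicting (3). □

### A.3 Proof of Proposition A.1

All probabilities are conditional on $\sigma$. Among the nodes $o\in\mathcal V_k$ with $\mathbb Q_o^{\sigma,g}(f\ne k)\ge1/4$, let $S_0$ consist of the $\lceil n/s^2\rceil$ with the smallest values of $(g_o-1)^2$. Then $\sum_{v\in S_0}(g_v-1)^2=O(M/s^2)$. Put $p_v=\frac{K\Delta}nT_{k\sigma_v}$.

**Step 1: a tilt that does not depend on the edges at $S_0$.** Modify the tilted tree so that the factor $g_v$ applies to a leaf only if its path from the root avoids $S_0$. Here the path includes the leaf and excludes the root.

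In expectation, $O(\Delta^{L-1}/s^2)$ vertices at depth $L-1$ have a path that meets $S_0$. The modification costs $O(\Delta M/n)$ in relative entropy at each of them. It costs $O(\Delta M/(ns^2))$ at each other vertex of that depth. The total is $O(1/s)$.

A *branch* is a child of the root together with its descendants. The branches of the $\sigma$-tree form a Poisson process, whose intensity we call $\Lambda$. The branches of the modified tree have intensity $\rho\Lambda$ for a function $\rho$:

- If the child is in $S_0$, then $\rho=1$.
- Otherwise, for $L=1$, we have $\rho=g_v$, where $v$ is the child's name.
- Otherwise, for $L\ge2$, $\rho$ is the likelihood ratio of the branch's last generation.

In every case, $\rho$ depends only on the part of the branch that is reachable without entering $S_0$. Moreover,
$$\int\phi(\rho)\,d\Lambda\le(1+o(1))J,\qquad\int(\rho-1)^2\,d\Lambda=O(s).\tag{7}$$

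The first integral is the relative entropy of the modified tree with respect to the $\sigma$-tree, which gives the first bound. The second bound is immediate for $L=1$. For $L\ge2$, condition on all but the last generation of a branch, and let $N$ be the size of its penultimate generation. Then $\rho$ has mean $1$ and second moment at most $e^{yN}$, where $y=KBs/\Delta^{L-1}$. Iterating the Poisson generating function gives $\log\mathbb Ee^{yN}\le(2K\Delta)^{L-2}y=O(s/\Delta)$. Since $\Lambda$ has mass $O(\Delta)$, the second bound follows.

Now replace $\rho$ by $\min(\rho,s^2)$. This preserves (7) and changes the law in TV by at most $\int_{\rho>s^2}\rho\,d\Lambda=O(1/s)$.

Let $\mathcal E$ be the set of trees on which $f\ne k$, all names are distinct, and every vertex has fewer than $D$ children. For every $o\in S_0$, the tree with root $o$ and branch intensity $\rho\Lambda$ lies in $\mathcal E$ with probability at least $1/4-o(1)$.

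**Step 2: attaching a fresh root to $G$.** Let $\rho_v$ be the value of $\rho$ on the depth-$(L-1)$ view of $v$. It is determined by $G-S_0$. Let $Q$ be the law of a random set that contains each $v$ independently with probability $p_v\rho_v$.

For a set $z$ and a graph $G'$, let $\mathsf t(o,z,G')$ be the tree with root $o$ whose branches are the depth-$(L-1)$ views in $G'$ of the members of $z$. We claim that, with probability at least $1-(n+2)e^{-M_2}$, both of the following hold:
$$Q\{z:\mathsf t(o,z,G)\in\mathcal E\}\ge1/5\quad\text{for all }o\in S_0,\tag{8}$$
$$\sum_vp_v\phi(\rho_v)\le J+o(s),\qquad\sum_vp_v(\rho_v-1)^2=O(s).\tag{9}$$

Sample $t=\lfloor\Delta^{3/2}\rfloor$ uniform nodes $v_i$. Keep each with probability $np_{v_i}\rho_{v_i}/t=O(s^2\Delta^{-1/2})$. Recall that $\mathrm{TV}(\mathrm{Bin}(t,r),\mathrm{Poisson}(tr))\le r$, and note that $\sum_v(p_v\rho_v)^2=o(1)$. So for every $G$, the law of the kept set is within $o(1)$ of $Q$.

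Averaged over $G$, the kept views are within $o(1)$ of a Poisson process of intensity $\rho\Lambda$, by (T1). Apply Lemma B.2 at depth $L-1$, with $\psi$ the probability that the kept views, joined to the root $o$, form a tree in $\mathcal E$. A union bound over $o$ gives (8).

For (9), let $\chi(x)$ be $\phi(x)$ or $(x-1)^2$. Put
$$Y=\sum_vp_v\chi(\rho_v),\qquad \bar y=\int\chi(\rho)\,d\Lambda=O(s),\qquad\widehat Y=\frac nt\sum_ip_{v_i}\chi(\rho_{v_i}).$$
By (T1) and Chebyshev's inequality, the event $\widehat Y\le\bar y+1$ has probability $1-o(1)$. Given $G$, the variable $\widehat Y$ has mean $Y$ and variance $O(Ys^4\Delta^{-1/2})$. The event therefore has conditional probability $o(1)$ whenever $Y\ge\bar y+2$. Lemma B.2, applied to its indicator, gives $\mathbb P(Y\ge\bar y+2)\le e^{-M_2}$. This proves (9).

**Step 3: marking actual nodes.** Condition on a graph $G-S_0$ that satisfies (9). The neighborhoods of the nodes $o\in S_0$ outside $S_0$ are i.i.d. Let $W_o$ be the likelihood ratio of $Q$ to the true law, evaluated on this neighborhood of $o$.

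By (9), $\log W_o$ has mean at most $J+o(s)$ and variance $O(s)$ under $Q$. With $J'=J+\varepsilon s$, it follows that $Q(W_o>e^{J'})=o(1)$.

Given $G$, mark each $o\in S_0$ independently with probability
$$\frac{M_3}{|S_0|}\,W_o\,\mathbb 1\{W_o\le e^{J'}\}.\tag{10}$$
This is at most $1$, because $e^{J'}\le\Delta^{L-\varepsilon}$. Let $S$ be the marked set and put $m=|S|$. Given only $G-S_0$, the marks are independent, each with probability $(1-o(1))M_3/|S_0|$. Hence $M_3/2\le m\le2M_3$, except with probability $e^{-\Omega(M_3)}$.

Condition further on such a set $S$ and on $G-S$. For $o\in S$, let the *row* $Z_o$ be the neighborhood of $o$ outside $S$. By (10), the rows are independent. Each has law $Q$, restricted to $[n]\setminus S$ and conditioned on $W_o\le e^{J'}$. The edges inside $S$ are independent of the rows and keep their original law.

The joint law of the rows thus has density at most $e^{o(m)}$ with respect to i.i.d. rows from the restriction of $Q$. In bounding a failure probability by $e^{-\Omega(m)}$, we may therefore assume that the rows have this i.i.d. law.

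**Step 4: many marked nodes are misclassified.** We show that, with probability $1-e^{-\Omega(m)}$, either (8) fails or at least $m/10$ marked nodes are misclassified.

Let $L=1$. Then (8) is a deterministic statement, and it implies that each marked node is misclassified with probability at least $1/5$. Each independent edge variable affects at most two of these events. Gavinsky et al. (2015) show that a sum of $m$ indicators with this property falls $xm$ below its mean with probability at most $e^{-x^2m}$. This settles the case.

Let $L\ge2$. For $o\in S$ and $z\subseteq[n]\setminus S$, let $F_o(z;Z)$ be the indicator that $\mathsf t(o,z,G-o)$ lies in $\mathcal E$ and has no marked vertex at depths $1,\dots,L-1$. Let $U(z)$ be the set of nodes reachable from $z$ in $G-S$ by a path of length at most $L-2$ whose vertices all have degree at most $D$ in $G-S$.

The value $F_o(z;Z)$ is determined by $z$ and $(Z_{o'}\cap U(z))_{o'\ne o}$. To see this, explore $G-S$ to distance $L-2$ from $z$. If a degree above $D$ is met, the value is zero. Otherwise the explored set is $U(z)$, and the restricted rows show where marked vertices attach. If one attaches before the last generation, the value is zero. If none does, the whole tree is determined.

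For each $v$,
$$Q\big(v\in U(z)\big)\le\beta:=2D^{L-2}Ks^2\Delta/n .$$
For large $n$ we have $m\beta\le\Delta^{-1/2}$ and $n\beta\le\Delta^L$. Lemma B.3 gives, except with probability $e^{-\Omega(m)}$,
$$\sum_{o\in S}F_o(Z_o;Z)\ge\sum_{o\in S}\mathbb E_zF_o(z;Z)-m/50 .\tag{11}$$

Next we bound the right side using (8). Suppose that $\mathsf t(o,z,G)\in\mathcal E$. Its names are distinct, so it equals $\mathsf t(o,z,G-o)$. If it has a marked vertex at one of the depths $1,\dots,L-1$, then $z$ contains a node joined to $S$ by a path of length at most $L-2$ with all degrees at most $D$. There are at most $2mD^{L-2}$ such nodes, so this has $Q$-probability at most $m\beta$. Thus (8) implies $\mathbb E_zF_o(z;Z)\ge1/5-o(1)$, and the left side of (11) is at least $m/6$.

The expected number of edges inside $S$ is $o(m)$. There are at most $m/50$ of them, except with probability $e^{-\Omega(m)}$.

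Finally, suppose that $F_o(Z_o;Z)=1$ and that $o$ has no neighbor in $S$. Then $\mathsf t(o,Z_o,G-o)$ is the true view of $o$, because a non-backtracking walk that returned to $o$ would force a name in $Z_o$ to appear twice. So $o$ is misclassified. This gives at least $m/6-m/25\ge m/10$ marked errors.

**Step 5: removing the marks.** We have found at least $M_3/20$ marked errors, except with probability $(n+2)e^{-M_2}+e^{-\Omega(M_3)}$.

Suppose that $f$ makes at most $|S_0|e^{-J'}/100$ errors on $G$. By (10), the conditional expected number of marked errors is at most $M_3/100$. Chernoff's bound shows that it reaches $M_3/20$ with probability $e^{-\Omega(M_3)}$. Therefore
$$\mathbb P\Big(\mathrm{err}(f)\le\frac{e^{-J'}}{100s^2}\Big)\le(n+2)e^{-M_2}+e^{-\Omega(M_3)}\le e^{-M_2/2}.$$
Since $100s^2\le e^{\varepsilon s}$ for large $n$, the proposition follows. □

### A.4 Proof of Theorem 4.2

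The digits of a node's first feature supply any finite number of independent uniform variables. A network can therefore use a random codebook in which each node reads its own coordinate of every word from its feature. Condition on a balanced $\sigma$.

**The codebook.** Fix a small $\delta>0$. Choose a channel $R$ with no unused symbols and with $\mathrm{CH}_L(R)\ge(C_L-\delta)I(R)>0$. Put
$$\alpha=\frac{(1-2\delta)M}{nI(R)} .$$
Consider the channel that applies $R$ with probability $\alpha$ and otherwise outputs a blank. Its mutual information is $\alpha I(R)$. Draw $\lfloor e^{(1-\delta)M}\rfloor$ words of length $n$, with i.i.d. coordinates from its output law.

Call a word *matched* if, for every class $j$ and every non-blank $u$, exactly $\lfloor\alpha R(u\mid j)|\mathcal V_j|\rfloor$ nodes of class $j$ carry $u$. By Stirling's formula, a word is matched with probability $e^{-(1+o(1))n\alpha I(R)}=e^{-(1-2\delta+o(1))M}$. So w.h.p. some word is matched. Let the weights index the first one. This choice is independent of $G$ given $\sigma$.

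**The decoder.** A node counts the vertices $N_u$ at depth $L$ in its view that carry each non-blank symbol $u$. It outputs a class $k$ maximizing $\sum_uN_u\log\nu_k(u)$.

Let the node have class $k$. Use (T1), and condition on generations up to $L-1$ that satisfy (T2). The $N_u$ are then independent Poisson variables with means $(1+o(1))\alpha\Delta^L\nu_k(u)$. For $l\ne k$ and $\tau\in[0,1]$, the probability that $l$ scores at least as high as $k$ is at most
$$\mathbb E\prod_u\Big(\frac{\nu_l(u)}{\nu_k(u)}\Big)^{(1-\tau)N_u}=\exp\Big(-\alpha\Delta^L\Big[1-\sum_u\nu_k(u)^\tau\nu_l(u)^{1-\tau}+o(1)\Big]\Big).$$
Optimize $\tau$ and sum over $l$. The expected error is at most
$$Ke^{-(1-2\delta)(C_L-\delta)s+o(s)}+\Delta^{-\omega(1)} .$$
Since $s=O(\log\Delta)$, Markov's inequality proves part 1 for small $\delta$.

**Correcting the last errors.** In part 2, decrease $M$ if necessary so that $M/M^*$ is a constant greater than $1$. For small $\delta$, the network above has error at most $\xi=\Delta^{-L}/\log\Delta$ w.h.p.

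Add an independent codebook of $\lfloor e^{\delta M}\rfloor$ words. At each node, a word says "output $k$" with probability $\xi/K$ for each $k$, and otherwise leaves the prediction alone. One word corrects exactly the erroneous nodes with probability at least
$$(\xi/K)^{\xi n}(1-\xi)^n=e^{-O(n\Delta^{-L})}=e^{-o(M)} .$$
So w.h.p. some word does. The two indices together have size at most $M$. □

### A.5 Proof of Theorem 4.4

Write a binary-input channel as $R(u\mid\pm)=P(u)(1\pm m_u)$, where $\mathbb E_Pm=0$. The power series of binary relative entropy gives $I(R)\ge\mathbb E_P[m^2/2+m^4/12]$. Also,
$$\mathrm{CH}_L(R)=\max_\tau\mathbb E_P\,c_\tau(\gamma^Lm),\qquad c_\tau(y)=1+(2\tau-1)y-(1+y)^\tau(1-y)^{1-\tau}.$$

We claim that $c_\tau(y)\le y^2/2+y^4/5$ whenever $y^2\le2/5$. By symmetry, take $y>0$. Put $x=2\tau-1$, $b=\operatorname{artanh}y$ and $r=\sqrt{1-y^2}$, so that $c_\tau(y)=1+xy-re^{xb}$.

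Since $y/r=\sinh b\ge b$, the maximum over $x$ is attained at some $x\ge0$. There $e^{xb}\ge1+xb+x^2b^2/2$. Comparing power series also gives $y/b\le1-y^2/3$. Hence
$$c_\tau(y)\le1-r+\frac{(y/b-r)^2}{2r}\le\frac{y^2}2+y^4\Big[\frac1{2(1+r)^2}+\frac1{2r}\Big(\frac1{1+r}-\frac13\Big)^2\Big].$$
The bracket is decreasing in $r\le1$ and is below $0.194$ at $r=\sqrt{3/5}$. This proves the claim.

It follows that $c_\tau(\gamma^Lm)\le\gamma^{2L}(m^2/2+2m^4/25)$. Since $2/25<1/12$, we obtain $C_L\le\gamma^{2L}$. For the reverse inequality, take $\tau=1/2$ and $m=\pm m_0$, and let $m_0\to0$. □

### A.6 Proof of Theorem 4.5

**The graph.** Condition on a balanced $\sigma$ and on $\mathcal L$. Call $v$ *regular* if, for a suitable deterministic $o(1)$,
$$(\mathbf Ny)_v=(1+o(1))\eta(\gamma\Delta)^L\sigma_v,\qquad(\mathbf N\sigma)_v=(1+o(1))(\gamma\Delta)^L\sigma_v,$$
$$\|\mathbf Ne_v\|^2=(\mathbf N\mathbf 1)_v=(1+o(1))\Delta^L .$$
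By (T1), (T2) and Poisson tail bounds, each node is regular with probability $1-\Delta^{-\omega(1)}$. The first estimate uses $\eta\Delta^L\gg\log\Delta$.

Every fixed moment of $(\mathbf N\mathbf 1)_v$ is $\Delta^{O(1)}$, since a union of walks from $v$ has at least as many edges as new vertices. The Cauchy–Schwarz and Markov inequalities then give, w.h.p.,
$$\sum_{v\text{ irregular}}\big(1+(\mathbf N\mathbf 1)_v^2\big)\le n\Delta^{-\omega(1)}.$$

It follows that $\|\mathbf Ny\|=(1+o(1))\sqrt n\,\eta|\gamma\Delta|^L$. It also follows that all but $n\Delta^{-\omega(1)}$ nodes $i$ are regular and have $\mathbf N_{iv}=0$ for every irregular $v$. With $u=\mathbf Ny/\|\mathbf Ny\|$, these nodes satisfy
$$\sigma_i(\mathbf Nu)_i=(1+o(1))|\gamma\Delta|^L/\sqrt n .$$

**The features.** Condition also on $G$ and on the standard Gaussian vector $\mathbf X^\top u$, which determines $w$. Then $\mathbf Xw$ has the law of
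$$\alpha u+\sqrt j\,(\mathbf I-uu^\top)z,\qquad z\sim\mathcal N(0,\mathbf I_n),$$
where $\alpha$ is the sum of the $j$ largest magnitudes in $\mathbf X^\top u$.

Gaussian tail estimates give $\alpha\ge(1-o(1))j\sqrt{2\log(d/j)}$ w.h.p. Also $M=(1+o(1))j\log(d/j)$. Each of the nodes above is therefore misclassified with conditional probability at most
$$\exp\Big(-\frac{\alpha^2(\mathbf Nu)_i^2}{2j\|\mathbf Ne_i\|^2}\Big)\le\exp\Big(-(1-o(1))\frac{M\kappa^L}n\Big).$$
The other nodes are negligible because $s=O(\log\Delta)$. Markov's inequality completes the proof. □

## B Auxiliary Lemmas

**Lemma B.1 (Pinning).** *Let $M=n^{1-o(1)}$, and let $\Sigma\subseteq[K]^n$ have uniform measure at least $e^{-M}/2$. For large $n$, there is a law $\mu$ on $\Sigma$ with marginals $\pi_v$ such that:*

1. *$\sum_v\mathrm{KL}(\pi_v\|\mathrm{Unif})\le(1+o(1))M$.*
2. *If $\sigma\sim\mu$ and $v_1,\dots,v_t$ are independent uniform nodes, with $t=\lceil\Delta^{L+1}\rceil$, then $(v_i,\sigma_{v_i})_{i\le t}$ is within $n^{-1/5}$ in TV of an i.i.d. sequence with the same marginals.*

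*Proof.* Let $\sigma$ be uniform on $\Sigma$, and let $Y_i=(v_i,\sigma_{v_i})$ for independent uniform nodes $v_i$. The entropies $H_r=H(\sigma_{v_{r+1}}\mid v_{r+1},Y_1,\dots,Y_r)$ are nonincreasing and lie in $[0,\log K]$. So some $r\le\sqrt n$ satisfies $H_r-H_{r+t}=O(t/\sqrt n)$.

Given $Y_1,\dots,Y_r$, consider the relative entropy of the next $t$ samples with respect to the product of their marginals. Its expectation is $\sum_{i<t}(H_r-H_{r+i})=O(t^2/\sqrt n)$. With probability at least $1/2$, it is at most twice that value. With probability at least $1-1/n$, the $r$ observed labels have probability at least $K^{-r}/n$ given their positions.

Fix an outcome with both properties, and let $\mu$ be the conditional law of $\sigma$. Pinsker's inequality gives part 2. For part 1, subadditivity of entropy bounds the sum by
$$\mathrm{KL}(\mu\|\mathrm{Unif})\le M+r\log K+\log(2n)=(1+o(1))M .\qquad\square$$

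**Lemma B.2 (Concentration of sampled views).** *Fix $\varepsilon>0$ and condition on any $\sigma$. Let $0\le\ell\le L$ and $t\Delta^{\ell-1}\le\Delta^{L-1/2}$. Let $\psi\in[0,1]$ be a function of the depth-$\ell$ views of $t$ independent uniform nodes, and put $\Psi(G)=\mathbb E[\psi\mid G]$. Then, for large $n$ and uniformly in $\sigma$ and $\psi$,*
$$\mathbb P(|\Psi-\mathbb E\Psi|>\varepsilon)\le e^{-M_2}.$$

*Proof.* The case $\ell=0$ is trivial. Let $P$ be the product law of $G$, with edge probabilities $p_e\le K\Delta/n$. Suppose that the conclusion fails. After replacing $\psi$ by $1-\psi$ if necessary, the event $\mathcal A=\{\Psi>\mathbb E\Psi+\varepsilon\}$ has probability at least $e^{-M_2}/2$.

**Passing to tame graphs.** Call a graph *tame* if its degrees are at most $D$ and it has no cycle of length at most $4L$. The expected number of such cycles is $n^{o(1)}$. The expected number of $D$-edge stars is at most $n(K\Delta)^D/D!\le ne^{-D}$.

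If a family of subgraphs has expected count $\lambda$, then $j$ edge-disjoint members occur with probability at most $\lambda^j/j!$. Use $j=\lceil M_3/(8L)\rceil$ for the cycles and $j=\lceil M_3/(2D)\rceil$ for the stars, and delete maximal edge-disjoint families of each. Except with probability $2e^{-M_3/4}$, this makes $G$ tame by deleting at most $M_3$ edges.

Let $\mathcal A'$ be the set of tame graphs obtainable from members of $\mathcal A$ by deleting at most $M_3$ edges. We have
$$\sum_{|F|\le M_3}\prod_{e\in F}\frac{p_e}{1-p_e}\le\Big(\frac{eKn\Delta}{M_3}\Big)^{M_3}=e^{O(M_4)},$$
so $P(\mathcal A')\ge e^{-O(M_4)}$.

The deletion changes a node's view only if that node is within distance $\ell-1$, in the tame graph, of an endpoint of a deleted edge. So $\Psi$ changes by $O(tM_3D^{\ell-1}/n)=o(1)$. The law $\mu=P(\cdot\mid\mathcal A')$ therefore satisfies
$$\mathrm{KL}(\mu\|P)=O(M_4),\qquad\mathbb E_\mu\Psi\ge\mathbb E_P\Psi+\varepsilon/2 .\tag{12}$$

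**An inequality for subcubes.** Order the pairs $e$. Let $\mu_e$ be the conditional probability under $\mu$ that $e$ is an edge, given the earlier pairs. Define
$$a_e=\mathbf A_e\log\frac{\mu_e}{p_e}+(1-\mathbf A_e)\log\frac{1-\mu_e}{1-p_e},\qquad k_e=\mathbb E_\mu[a_e\mid\text{earlier pairs}]\ge0 .$$
Then $\mathbb E_\mu\sum_ea_e=\mathbb E_\mu\sum_ek_e=\mathrm{KL}(\mu\|P)$. The inequality $\log x\le x-1$ shows that the negative part of $a_e$ satisfies
$$\mathbb E_\mu[a_e^-\mid\text{earlier pairs}]\le|\mu_e-p_e| .\tag{13}$$
In particular, $\mathbb E_\mu\sum_e|a_e|=O(n\Delta)$.

A *subcube* $C$ is an event that fixes the status of a set of pairs. Let $a(C)$ be the sum of $a_e$ over that set. Multiplying $\mu$ by $e^{-a(C)}$ replaces the conditional probabilities of those pairs by their probabilities under $P$. Summing over the other pairs gives $\mathbb E_\mu[\mathbb 1_Ce^{-a(C)}]\le P(C)$. Jensen's inequality then yields
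$$\mathbb E_\mu[\mathbb 1_Ca(C)]\ge\mu(C)\log\frac{\mu(C)}{P(C)}\ge\mu(C)-P(C).\tag{14}$$
Specifying a view, or several views, specifies a subcube.

**A recursion over depth.** Let $U_r(e)$ be the set of nodes within distance $r-1$ of an endpoint of $e$. These are the nodes whose depth-$r$ views record $e$. Put $I_r=\mathbb E_\mu\sum_e|U_r(e)|a_e$. We claim that
$$I_r\le O(\Delta^{r-1}M_4)\qquad(1\le r\le L).\tag{15}$$
For $r=1$, we have $I_1=2\,\mathrm{KL}(\mu\|P)$.

Let $r\geq2$. In a forest, a subtree $U$ together with its neighbors has $\sum_{v\in U}(\deg v-1)+2$ vertices. In a tame graph, $U_{r-1}(e)$ consists of one or two subtrees, and it is a single subtree when $e$ is an edge. Consequently,
$$|U_r(e)|=(D-1)|U_{r-1}(e)|+4-\omega_e-\Big[\sum_{v\in U_{r-1}(e)}(D-\deg v)+2\mathbf A_e\Big].\tag{16}$$
Here $\omega_e\in\{0,1,2\}$ vanishes unless $e$ is a non-edge whose endpoints are within distance $2r-2$. Multiply (16) by $a_e$, sum over $e$, and take expectations under $\mu$.

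The bracket contributes $\mathbb E_\mu\sum_Cc_C\mathbb 1_Ca(C)$, for the following subcubes and nonnegative coefficients:

- each possible depth-$(r-1)$ view of each node $v$, with coefficient $(D-\deg v)_+$;
- each event $\{\mathbf A_e=1\}$, with coefficient $2$.

On every graph, $\sum_Cc_C\mathbb 1_C=\sum_v\max(D,\deg v)$. By (14), the bracket's contribution is at least $-\sum_v\mathbb E_P(\deg v-D)_+\ge-ne^{-D}$.

The term involving $\omega_e$ is at most $2\,\mathbb E_\mu\sum_{e:\,\omega_e>0}a_e^-$. There are $O(nD^{2L})$ such pairs, and all are non-edges. Those with $\mu_e\le2p_e$ have $a_e^-\le2p_e$, and together they contribute at most $n^{o(1)}$. When $\mu_e>2p_e$, we have
$$k_e\ge\frac{(\mu_e-p_e)^2}{2\mu_e}\ge\frac{\mu_e-p_e}4 .$$
By (13), all pairs of this second kind contribute $O(M_4)$ in total. Thus $I_r\le(D-1)I_{r-1}+O(M_4)$, which proves (15).

**Conclusion.** For fixed sampled nodes, their possible joint views partition the graphs into subcubes. Apply the first inequality of (14), and average over the sampled nodes. The relative entropy between the laws of the sampled views under $\mu$ and under $P$ is at most
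$$\mathbb E_\mu\sum_e\Big[1-\Big(1-\frac{|U_\ell(e)|}n\Big)^t\Big]a_e\le\frac{tI_\ell}n+O\Big(\frac{t^2D^{2\ell}}{n^2}\cdot n\Delta\Big)\le O\Big(\frac{\log^4\Delta}{\sqrt\Delta}\Big).$$
This tends to zero. By Pinsker's inequality, it contradicts (12). □

**Lemma B.3 (Weakly interacting rows).** *Let $Z_1,\dots,Z_m$ be i.i.d. random subsets of $[n]$ with a product law $Q$. Let $z\mapsto U(z)\subseteq[n]$ satisfy $Q(v\in U(z))\le\beta$ for all $v$, where $m\beta\le\Delta^{-1/2}$ and $n\beta\le\Delta^L$. Let $F_i(z;Z)\in[0,1]$ be determined by $z$ and $(Z_j\cap U(z))_{j\ne i}$. For every $\varepsilon>0$, there is $c=c(\varepsilon,L)>0$ such that, for large $n$,*
$$\mathbb P\Big(\sum_iF_i(Z_i;Z)<\sum_i\mathbb E_{z\sim Q}F_i(z;Z)-\varepsilon m\Big)\le e^{-cm}.$$

*Proof.* Suppose not, and let $\mu$ be the law of the rows conditioned on this event. Then $\mathrm{KL}(\mu\|Q^{\otimes m})\le cm$.

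Order the coordinates $(j,v)$ row by row. Let $k_{jv}\ge0$ be the relative entropy of the conditional law of $(j,v)$, given the earlier coordinates, with respect to its law under $Q$. Then $\mathbb E_\mu\sum k_{jv}\le cm$.

Call a set $I$ of coordinates *predictable* if the membership of each coordinate is determined by the earlier ones. Let $\mu^I$ sample the coordinates in order, from $Q$ inside $I$ and from the conditionals of $\mu$ outside $I$. Conditionals on null histories are chosen arbitrarily. The chain rule gives
$$\mathrm{KL}(\mu\|\mu^I)=\mathbb E_\mu\sum_{(j,v)\in I}k_{jv}.\tag{17}$$

**A fresh row.** Draw $z\sim Q$ independently, and let $I$ consist of all coordinates in the columns $U(z)$. The average of (17) over $z$ is at most $\beta cm=o(1)$. So the law of $(z,(Z_j\cap U(z))_j)$ under $\mu$ is within $o(1)$ in TV of its law under $Q^{\otimes m}$. With $\bar F_i=\mathbb E_{Q^{\otimes m}}F_i(Z_i;Z)$, it follows that, uniformly in $i$,
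$$\mathbb E_\mu\mathbb E_zF_i(z;Z)=\bar F_i+o(1).\tag{18}$$

**Limiting overlaps.** Process the rows in order. Let $N_v$ count the rows $j$ accepted so far with $v\in U(Z_j)$, and put $\theta=\Delta^{1/4}$. Accept row $i$ if
$$\sum_{v\in U(Z_i)}\theta^{N_v}\le\beta n\log\Delta .$$
The potential $\sum_v\theta^{N_v}$ never exceeds $n+m\theta\beta n\log\Delta\le2n$. By Markov's inequality, a row drawn from $Q$ is rejected with probability at most $2/\log\Delta$, whatever the past.

When row $i$ is accepted, every $v\in U(Z_i)$ has $\theta^{N_v}\le\Delta^L\log\Delta$, and hence $N_v\le4L$. So each $v$ lies in $U(Z_i)$ for at most $4L+1$ accepted rows.

**An actual row.** Let $I_i$ consist of row $i$ and, if that row is accepted, the coordinates $(j,v)$ with $j>i$ and $v\in U(Z_i)$. This set is predictable. Each coordinate belongs to at most $4L+2$ of the sets $I_i$, so (17) gives
$$\frac1m\sum_i\mathrm{KL}(\mu\|\mu^{I_i})\le(4L+2)c .$$

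Under $\mu^{I_i}$, the earlier rows have their law under $\mu$, and $Z_i\sim Q$ is independent of them. The fresh-row estimate therefore applies to their restrictions to $U(Z_i)$. Row $i$ is accepted with probability $1-o(1)$. In that case, the later rows restricted to $U(Z_i)$ are independent draws from the restriction of $Q$. Hence $\mathbb E_{\mu^{I_i}}F_i(Z_i;Z)=\bar F_i+o(1)$, uniformly in $i$.

Pinsker's inequality and (18) now give
$$\frac1m\sum_i\mathbb E_\mu\big[\mathbb E_zF_i(z;Z)-F_i(Z_i;Z)\big]\le\sqrt{(2L+1)c}+o(1).$$
By the definition of $\mu$, the left side is at least $\varepsilon$. Taking $c=\varepsilon^2/(8L+4)$ gives a contradiction. □
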